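\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\kl}{D_{\mathrm{KL}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\piref}{\pi^{\mathrm{ref}}}
\allowdisplaybreaks

\title{Model-Free RLHF via Information-Directed Sampling:\\ Minimax Regret and the Power of Two Trajectories}
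\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of a stochastic environment an agent has to learn in multi-turn reinforcement learning from human feedback (RLHF). We show that information-directed sampling (IDS) needs to learn only the reward and the optimal advantage function; under KL regularization, the latter is equivalent to the optimal policy. Let $T$ comparisons be spread over $N$ prompts. Each prompt has its own unknown Markov decision process, of Bellman-type rank at most $d$, and a finite class $\F$ contains the true reward and advantage. Up to logarithmic and scale factors, IDS has Bayesian regret
\[
\sqrt{dT\log|\F|}+\big(d^2NT\log|\F|\big)^{1/3}
\]
under every prior, and an explicit prior-free algorithm attains the same bound against adversarial prompts. We need no transition model, no Bellman completeness, no resets to intermediate states, and no structural condition on the reward class. A lower bound shows that the dependence on $N$ and $T$ is optimal, and so is the dependence on $d$ and $\log|\F|$ when there are many prompts. For a single environment, the resulting sample complexity is linear in the rank, which improves on the quadratic bounds known under realizability even for numerical rewards. If every prompt is new, two trajectories per prompt give regret $T^{2/3}$, whereas one trajectory per prompt gives linear regret for $\Omega(|\F|)$ episodes, even with rank one and a known reward. The paired sampling used in RLHF is therefore exponentially more powerful than the standard online protocol.
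\end{abstract}

\section{Introduction}

In reinforcement learning from human feedback (RLHF), an agent receives a prompt, produces two trajectories, and is told which one a human prefers \cite{ouyang}. When the interaction has several turns or calls external tools, the trajectories pass through a stochastic environment. Each prompt brings its own user, task and tools, and hence its own dynamics, which the agent may never meet again.

Qi, Yang, Zhang and Yang \cite{qi} proposed to explore in RLHF by \emph{information-directed sampling} (IDS) \cite{russo}. To cope with large state spaces, they let the agent learn only a \emph{surrogate} of the environment. Their surrogate discretizes the transition kernels and the rewards, and their regret bound grows with the covering number of the class of environments. For a language model, that class would have to describe every user and every tool. This raises a basic question: \emph{can the surrogate consist of just the reward and the policy, the two objects that RLHF actually trains, and what regret is then possible?}

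For deterministic transitions, policy realizability is known to be enough under a coverage condition \cite{xpo}. For stochastic transitions the usual squared residual is biased by the noise of the environment. The standard remedies are a class of transition models, Bellman completeness, or resets to intermediate states. One can also average the residual over many episodes \cite{jiang}, but errors of opposite signs on different prompts then cancel. We show that RLHF already contains a remedy: its two trajectories share a prompt.

\textbf{Main contributions:}
\begin{enumerate}
\item We give an IDS algorithm whose learning target is a reward and an advantage function from a finite class $\F$. Suppose that each of $N$ prompts has an environment of rank at most $d$, with no relation between the low-rank structures of different prompts. Under every prior, the regret over $T$ episodes is $\tilde O(\sqrt{dT\log|\F|}+(d^2NT\log|\F|)^{1/3})$, up to scale factors (Theorem~\ref{thm:ids}).

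\item We give an explicit algorithm that needs no prior and computes no mutual information. It has the same regret against adversarial environments (Theorem~\ref{thm:app}). A variant learns prompt-dependent low-rank MDPs and exogenous block MDPs with polynomially many comparisons, even if the two trajectories share their environment only with inverse-polynomial probability (Theorem~\ref{thm:lowrank}).

\item We prove that the term $(d^2NT\log|\F|)^{1/3}$ is necessary (Theorem~\ref{thm:lower}). The minimax rate is thus $\sqrt T$ up to about $\sqrt T$ prompts, and then rises to $T^{2/3}$. With one trajectory per prompt, every algorithm needs a number of episodes exponential in the horizon (Theorem~\ref{thm:single}).
\end{enumerate}

\textbf{Highlights on technical novelty:} First, we compare duels between two independently drawn policies with duels of a policy against itself. Environment noise contributes equally to the squared residual in both, so their difference isolates the error of a hypothesis on the current prompt. Second, apart from reward errors, the scores of different hypotheses differ only by nonnegative terms whose mean is of the order of the regret. The variance of our statistic across hypotheses is therefore controlled by the regret itself, which produces the exponent $1/3$. Third, a test at a random time scale catches errors that are rare but large. This gives the $\sqrt T$ rate when prompts are reused.

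\textbf{Comparisons with related works:} The bound of \cite{qi} is stated for large $T$ under a posterior consistency assumption, and its information term includes rewards that the agent does not observe. Ours holds for every $T$ and every prior, counts only observed data, and does not involve the size of any class of transitions. Other guarantees for preference-based RL with general function approximation use a model class \cite{wusun,xiong}, an eluder-type condition on the reward class \cite{wang}, or Bellman completeness unless the transitions are deterministic \cite{chen}.

Our result also improves on what is known for numerical rewards in one fixed environment. There, regret of order $\sqrt{dT\log|\F|}$ was obtained under Bellman completeness \cite{jin}. Under realizability alone, the elimination methods we know of have sample complexity quadratic in the rank \cite{jiang,dong,jin,du}, and the model-free bounds based on the decision-estimation coefficient are slower than $\sqrt T$ \cite{fostermf,liuwz}. A context-dependent Bellman rank was studied by Agarwal and Zhang \cite{az} under completeness. We show that this assumption cannot simply be dropped with one trajectory per context, and that it can be dropped with two.

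\section{Related Works}

\textbf{Reinforcement Learning from Human Feedback (RLHF):} Direct preference optimization \cite{dpo} identifies a policy with an advantage function. REBEL \cite{rebel} regresses differences of log-probabilities on differences of rewards, and our residual is of this type. The identity behind it is the performance difference lemma \cite{kakade}, which also underlies advantage learning in statistics \cite{murphy}. Our optimism term is the analogue of the exploration bonus in \cite{xpo}.

\textbf{Information-Directed Sampling (IDS):} Regularized IDS with a surrogate learning target was developed for MDPs by Hao and Lattimore \cite{hao}. The link between information ratios and exponential weights, which lets us derive both of our regret bounds from one inequality, comes from \cite{lg,fosteradv,xu}. Our decoupling step is a truncated form of the arguments in \cite{russo,zhang}.

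\textbf{Double sampling:} Two independent transitions from the same state give an unbiased estimate of the squared Bellman error \cite{baird}. Mhammedi, Foster and Rakhlin \cite{resets} use resets to obtain such samples, and thereby learn coverable MDPs \cite{xie} and exogenous block MDPs \cite{efroni} under realizability. Closest to our statistic are the sample-splitting estimates of squared \emph{average} Bellman errors in \cite{liuwz} and the ``double policy samples'' used for offline RL in \cite{liusw}. In those works the transition kernel is fixed. Here the two trajectories share an environment that may never recur, and need have no state in common other than the prompt.

\section{Preliminaries}

\subsection{Notations}
We write $\Delta(\mathcal X)$ for the set of distributions on $\mathcal X$, $\kl$ for the Kullback--Leibler divergence and $\I$ for mutual information. Logarithms are natural. The letter $C$ denotes an absolute constant, and $\tilde O$ hides factors polynomial in $\log T$.

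\subsection{Finite-horizon MDPs}
The state space $\mathcal S$ is countable, the action space $\A$ is finite, and the horizon is $H$. An \emph{environment} $M$ consists of an initial state $s_1$, called the prompt, transition kernels $P_h(\cdot|s,a)$, and rewards $r_h(s,a)\ge0$. A trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ has return $r(\tau)=\sum_h r_h(s_h,a_h)$, which we normalize to lie in $[0,1]$. We write $\E_M^\pi$ for the expectation over a trajectory of policy $\pi$ in $M$.

\subsection{Interaction protocol}
There are $T$ episodes, divided into $N$ consecutive runs of known lengths, one run per prompt. The environment $M_t$ of episode $t$ is constant within a run. In episode $t$ the agent sees the prompt and chooses two policies $\pi_0^t,\pi_1^t$. It observes independent trajectories $\tau_0^t,\tau_1^t$ of these policies in $M_t$, and a bit $o_t$ with
\[
\PP(o_t=1\mid\tau_0^t,\tau_1^t)=\sigma\big(r(\tau_1^t)-r(\tau_0^t)\big).
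\]
The link $\sigma:[-1,1]\to(0,1)$ is known and satisfies $\sigma(x)-\sigma(y)\ge(x-y)/\kappa$ for $x\ge y$, where $\kappa\ge1$. For the Bradley--Terry model one can take $\kappa=6$. The case $N=1$ is that of a fixed environment, as in \cite{qi}. When $N=T$, every episode has a new environment.

\subsection{Value function and Bayesian regret}
Fix $\beta\ge0$ and a reference policy $\piref$ of full support, and let $\Omega_h(s,p)=\beta\kl(p\,\|\,\piref_h(\cdot|s))$. The value of $\pi$ is
\[
V_M^\pi=\E_M^\pi\Big[r(\tau)-\sum_h\Omega_h\big(s_h,\pi_h(\cdot|s_h)\big)\Big].
\]
The choice $\beta=0$ gives the ordinary expected return. The optimal value functions satisfy $V^*_{H+1}=0$ and
\[
Q_h^*=r_h+P_hV^*_{h+1},\qquad V_h^*(s)=\max_{p\in\Delta(\A)}\big\{\langle p,Q^*_h(s,\cdot)\rangle-\Omega_h(s,p)\big\}.
\]
We write $V_M^*=V_1^*(s_1)$ and call $Q_h^*-V_h^*$ the optimal advantage. The regret counts both trajectories:
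\[
R_T=\sum_{t=1}^T\Big(V^*_{M_t}-\tfrac12V_{M_t}^{\pi_0^t}-\tfrac12V_{M_t}^{\pi_1^t}\Big).
\]
The Bayesian regret $BR_T$ is its expectation when the unknowns are drawn from a prior.

\section{The Basic IDS Algorithm}

\subsection{A model-free surrogate as the learning target}

\begin{definition}[Surrogate]
A surrogate $f$ consists of a function $r^f$ from trajectories to $[0,1]$, functions $A_h^f:\mathcal S\times\A\to[-1,1]$, and a policy $\pi^f$, such that
\begin{equation}\label{eq:norm}
\langle p,A_h^f(s,\cdot)\rangle\le\Omega_h(s,p)\quad\text{for all }h,s,p,\quad\text{with equality at }p=\pi_h^f(\cdot|s).
\end{equation}
\end{definition}

For $\beta=0$, this says that $A^f\le0$ and that $\pi^f$ plays actions with $A^f=0$. For $\beta>0$, it says that $A^f=\beta\log(\pi^f/\piref)$, so a surrogate is just a reward model and a policy. The agent is given a finite class $\F$ of at least two surrogates.

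\begin{assumption}[Realizability]\label{as:real}
There is $f^*\in\F$ such that, in every environment $M_t$, the return equals $r^{f^*}$ on all feasible trajectories and the optimal advantage equals $A^{f^*}$ on all reachable states.
\end{assumption}

States may contain the prompt, so different prompts may call for different behavior. For $g,f\in\F$, define
\[
z_M(g,f)=\E_M^{\pi^g}\Big[r(\tau)-\sum_hA_h^f(s_h,a_h)\Big].
\]

\begin{definition}[Rank]\label{def:rank}
The environment $M$ has rank at most $d$ if there are maps $X,W:\F\to\mathbb R^d$ and $z_0:\F\to\mathbb R$ such that $z_M(g,f)=z_0(f)+\langle X(g),W(f)\rangle$ for all $g,f\in\F$.
\end{definition}

These maps are unknown and may depend on $M$ arbitrarily. The definition involves the true reward only, so it places no condition on the reward models $r^f$. Section~\ref{sec:appl} relates it to Bellman rank.

For a trajectory $\tau$ generated by $\pi^g$, let
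\[
S_f(\tau,g)=\sum_h\langle\pi_h^g(\cdot|s_h),A_h^f(s_h,\cdot)\rangle,\qquad
Y_f=r^f-S_f,\qquad \Gamma_f(\tau,g)=S_g(\tau,g)-S_f(\tau,g).
\]
We call $Y_f$ the \emph{score}. By \eqref{eq:norm}, $S_g(\tau,g)$ is the regularization cost along $\tau$, and $\Gamma_f\ge0$ is the loss that $f$ attributes to playing $\pi^g$. Hence
\begin{equation}\label{eq:id}
z_M(g,f)=V_M^{\pi^g}+\E_M^{\pi^g}[\Gamma_f],\qquad z_M(g,g)=V_M^{\pi^g},\qquad z_M(g,f^*)=V_M^*.
\end{equation}
The last identity holds because $r_h-A_h^{f^*}=V_h^*-P_hV^*_{h+1}$ telescopes in expectation. Thus the true surrogate has the same mean score under every policy.

Finally, let $L$ be one plus the length of the smallest interval containing all values $S_f(\tau,g)$. Then $\Gamma_f\le L$, any two scores differ by at most $L$, and $L\le2H+1$. We put
\[
\bar L=\max\{L,\kappa\},\qquad \iota=2\log(4T).
\]

\subsection{Algorithm description}
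Set
\begin{equation}\label{eq:eta}
\eta=\min\bigg\{\frac{2^{-20}}{\iota L},\ \frac1{\iota\bar L}\sqrt{\frac{\log|\F|}{dT}},\ \frac1L\Big(\frac{\log|\F|}{\iota d}\Big)^{2/3}(NT)^{-1/3}\bigg\},\qquad B=\Big\lfloor\frac{2^{-20}}{\iota L\eta}\Big\rfloor .
\end{equation}
We divide each run into batches of $B$ episodes, the last of which may be shorter. There are at most $N+T/B$ batches. A \emph{schedule} for a batch of $n$ episodes is a list $\mathbf g=(g_0^t,g_1^t)_{t\le n}$ of pairs of surrogates whose policies are to be compared. Algorithm~\ref{alg:ids} chooses the schedule that best trades value against information about $f^*$.

\begin{algorithm}[h]
\caption{Model-free IDS for RLHF}\label{alg:ids}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a prior on $(f^*,M_1,\dots,M_T)$ and the parameter $\eta$.
\FOR{each batch, with size $n$, environment $M$ and history $\mathcal D$}
\STATE With $O$ denoting the trajectories and preferences of the batch, choose $\mathbf g$ to maximize
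\[
\E\Big[\tfrac12\sum_{t\le n}\sum_{i\in\{0,1\}}V_M^{\pi^{g_i^t}}\,\Big|\,\mathcal D\Big]+\frac4\eta\,\I_{\mathcal D}^{\mathbf g}(f^*;O),
\]
where the information is computed under the posterior given $\mathcal D$.
\STATE Play $\mathbf g$ and update the posterior.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret analysis of Algorithm~\ref{alg:ids}}

\begin{theorem}\label{thm:ids}
Consider any prior under which Assumption~\ref{as:real} holds and every $M_t$ has rank at most $d$. Then Algorithm~\ref{alg:ids} satisfies
\begin{equation}\label{eq:main}
BR_T\le C\Big(\bar L\,\iota\sqrt{dT\log|\F|}+L\big(\iota^2d^2NT\log|\F|\big)^{1/3}\Big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:ids}. Note that the slope of the link enters only the first term.

\subsection{Applications}\label{sec:appl}

\begin{corollary}[Fixed environment]\label{cor:fixed}
If $N=1$, the regret is $\tilde O(\bar L\sqrt{dT\log|\F|})$.
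\end{corollary}

Indeed, the first term of \eqref{eq:main} dominates when $d\le\iota^2T\log|\F|$, and otherwise it exceeds the trivial bound $LT$.

Suppose next that each surrogate comes from action-value functions $Q_h^f$ with values in $[0,1]$. That is, $V_h^f(s)=\max_p\{\langle p,Q_h^f(s,\cdot)\rangle-\Omega_h(s,p)\}$ and $A^f=Q^f-V^f$. The environment has \emph{$Q$-type Bellman rank} at most $d_0$ \cite{jiang,jin} if, for each $h$, the matrix
\[
\mathcal E_h(g,f)=\E_M^{\pi^g}\big[Q_h^f(s_h,a_h)-r_h(s_h,a_h)-V_{h+1}^f(s_{h+1})\big]
\]
has rank at most $d_0$. This covers linear MDPs and linear $Q^*/V^*$ models with their usual function classes \cite{du}. Since $z_M(g,f)=V_1^f(s_1)-\sum_h\mathcal E_h(g,f)$, we have $d\le Hd_0$.

\begin{corollary}[Prompt-wise Bellman rank]
If each environment has $Q$-type Bellman rank at most $d_0$, then under the Bradley--Terry model the regret is
\[
\tilde O\Big(\sqrt{H^3d_0T\log|\F|}+\big(H^5d_0^2NT\log|\F|\big)^{1/3}\Big).
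\]
\end{corollary}

Since $z_M(g,f)$ is linear in the occupancy measure of $\pi^g$, we also obtain the following.

\begin{corollary}[Contextual tabular RLHF]
If each environment has at most $S$ reachable states at each step, then \eqref{eq:main} holds with $d=S|\A|H$. The reachable states and the transitions may depend arbitrarily on the prompt.
\end{corollary}

\section{The Approximate-IDS Algorithm}

Algorithm~\ref{alg:ids} maintains a posterior on environments, although it only seeks information about $f^*$. We now remove that posterior. The new algorithm keeps a distribution $q$ on $\F$ and updates it with an explicit loss.

\subsection{Algorithm description}
For a batch of $n$ episodes, the schedule is drawn from $q$ by one of two designs, each with probability $1/2$.
\begin{itemize}
\item \emph{Contrast.} Draw $g,g'\sim q$ independently and a uniform sign $\varsigma$. In all $n$ episodes, compare $g$ with $g'$ if $\varsigma=1$, and $g$ with itself if $\varsigma=-1$.
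\item \emph{Scan.} Draw $b$ uniformly from the powers of two in $[1,n]$. Cut the batch into $\lfloor n/b\rfloor$ full blocks of $b$ episodes and a remainder. For each piece, draw two independent surrogates from $q$ and compare them throughout that piece.
\end{itemize}
For a set $I$ of episodes, define the normalized residual
\[
Z_I(f)=\frac1{L\sqrt{|I|}}\sum_{t\in I}\big(Y_f(\tau_1^t,g_1^t)-Y_f(\tau_0^t,g_0^t)\big),
\]
and write $Z(f)$ when $I$ is the whole batch. Let $p_f(o_t)$ be the probability of the observed preference under the reward $r^f$. Put
\[
\psi(x)=\min\Big\{\frac{x^2}{16\iota},1\Big\},\qquad \omega=\frac{L^2}{\bar L^2},\qquad \theta=\min\Big\{\sqrt{\eta nL},\frac{\omega}{32\iota}\Big\}.
\]
The loss of the batch is $\ell=\frac14(\ell_1+\ell_2+\ell_3+\ell_4)$, where
\begin{align*}
\ell_1(f)&=-\frac\eta2\sum_{t\le n}\big(\Gamma_f(\tau_0^t,g_0^t)+\Gamma_f(\tau_1^t,g_1^t)\big),\\
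\ell_2(f)&=-\frac12\sum_{t\le n}\log p_f(o_t),\\
\ell_3(f)&=\one\big\{\text{scan design, and }|Z_I(f)|>\sqrt\iota\text{ for some full block }I\big\},\\
\ell_4(f)&=\one\{\text{contrast design}\}\cdot\theta\,\varsigma\,\psi(Z(f)).
\end{align*}
The first term favors surrogates that claim the agent could have done better. The second fits the reward. The third penalizes large errors. The fourth measures small errors, and its sign subtracts the noise seen in self-play.

\begin{algorithm}[h]
\caption{Approximate-IDS for RLHF}\label{alg:app}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the class $\F$ and the parameter $\eta$. Let $q$ be uniform on $\F$.
\FOR{each batch}
\STATE Draw a schedule from $q$ as above and play it.
\STATE Update $q(f)\leftarrow q(f)e^{-\ell(f)}/\sum_{f'}q(f')e^{-\ell(f')}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret bounds for Approximate-IDS}

Both regret bounds rest on the following inequality. It says that a batch with large regret increases the logarithm of the weight of $f^*$ in expectation.

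\begin{proposition}\label{prop:key}
Let $M$ have rank at most $d$ and satisfy Assumption~\ref{as:real} with $f^*$. Let $q\in\Delta(\F)$, let $n\le T$ satisfy $\eta nL\le2^{-20}/\iota$, and put $\Delta=\E_{g\sim q}[V_M^*-V_M^{\pi^g}]$. For a batch of size $n$ drawn from $q$,
\[
4\,\E\Big[\log\E_{f\sim q}\,e^{\ell(f^*)-\ell(f)}\Big]\le-\eta n\Delta+\err(n),
\]
where
\[
\err(n)=\frac nT+2^{18}d\iota\Big(\iota\bar L^2\eta^2n+(\eta L)^{3/2}\sqrt n\Big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:key}.

\begin{theorem}\label{thm:app}
Fix $f^*\in\F$. At the start of each run, let an adversary who sees the past choose any environment of rank at most $d$ that satisfies Assumption~\ref{as:real} with $f^*$. Then the expected regret of Algorithm~\ref{alg:app} is at most the right-hand side of \eqref{eq:main}.
\end{theorem}

\begin{proof}
A batch changes $\log q(f^*)$ by $-\log\E_{f\sim q}e^{\ell(f^*)-\ell(f)}$, and the total change is at most $\log|\F|$. Each policy played in a batch has marginal law $q$, so the conditional expected regret of the batch is $n\Delta$. Summing Proposition~\ref{prop:key} over batches of sizes $n_1,n_2,\dots$ gives
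\begin{equation}\label{eq:sum}
\E[R_T]\le\frac1\eta\Big(4\log|\F|+\sum_k\err(n_k)\Big).
\end{equation}
We have $\sum_kn_k=T$. By Cauchy--Schwarz, $\sum_k\sqrt{n_k}\le\sqrt{NT}+T/\sqrt B$, and $B\ge2^{-21}/(\iota L\eta)$. Therefore
\[
\E[R_T]\le C\Big(\frac{\log|\F|}\eta+d\iota^2\bar L^2\eta T+d\iota L^{3/2}\sqrt{\eta NT}\Big).
\]
Substituting \eqref{eq:eta} gives \eqref{eq:main} with an additional term $C\iota L\log|\F|$. If $\log|\F|\le T$, the first term of \eqref{eq:main} absorbs it. Otherwise \eqref{eq:main} follows from $R_T\le LT$.
\end{proof}

\begin{remark}[Numerical rewards]
If returns are observed, use them in place of every $r^f$ and drop $\ell_2$. All reward errors in the proof vanish, so the theorem holds with $\bar L=L$ and without a reward class. In a fixed environment of $Q$-type Bellman rank $d_0$, the policy of a uniformly random episode is then $\epsilon$-optimal in expectation after $\tilde O(H^3d_0\log|\F|/\epsilon^2)$ episodes.
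\end{remark}

\subsection{Rich observations and imperfect pairing}

Block MDPs and low-rank MDPs with unknown features need not have small rank in the sense of Definition~\ref{def:rank}. They can be handled by taking one random action per trajectory. Say that $M$ has \emph{transition rank} at most $d$ if, for each $h$, the distributions $P_h(\cdot|s,a)$ span a space of dimension at most $d$.

\begin{theorem}\label{thm:lowrank}
Let $\mathcal P$ be a distribution on environments of transition rank at most $d$ that satisfy Assumption~\ref{as:real} with a common $f^*$. In each episode, one trajectory runs in a fresh draw from $\mathcal P$. With a known probability $p>0$ the other runs in the same environment, and otherwise in an independent draw. The agent is not told which case occurred. For $\epsilon\in(0,1]$, a variant of Algorithm~\ref{alg:app} uses
\[
O\Big(\frac{d^2|\A|^2H^8\log|\F|}{p^2\epsilon^4}+\frac{\kappa^2d|\A|H^2\log|\F|}{p\epsilon^2}\Big)
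\]
episodes and returns a policy $\hat\pi$ with $\E\,\E_{M\sim\mathcal P}[V_M^*-V_M^{\hat\pi}]\le\epsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:lowrank}. As an example, take $\beta=0$ and an exogenous block MDP \cite{efroni}. Its observations are generated by a decodable controlled state with $S$ values, which determines the reward, and by an independent uncontrolled process. Given the whole path of that process, the environment is a block MDP of transition rank at most $S$, after adding a dummy initial state. Its reward and optimal advantage do not depend on the path. Theorem~\ref{thm:lowrank} therefore applies with $d=S$ and any realizable class, provided that the two trajectories share the exogenous path with probability $p$.

\section{Lower Bounds}

Both lower bounds use the same class $\F$ of $2^w$ surrogates, with $\beta=0$, two actions, $H=2w+1$ and $L=3/2$. All surrogates have the same reward model. The reward is therefore known, and neither preferences nor numerical rewards add any information. The proofs are in Appendix~\ref{app:lower}.

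\begin{theorem}[Two or more trajectories per prompt]\label{thm:lower}
Suppose that $N$ divides $T$, that $|\F|=2^w\ge16T^2$, and that $N\ge42d\sqrt{T\log|\F|}$. For every algorithm there are $f^*\in\F$ and a distribution on environments of rank at most $d$, all satisfying Assumption~\ref{as:real} with $f^*$, such that $N$ independent draws with $T/N$ episodes each give
\[
\E[R_T]\ge\frac1{171}\big(d^2NT\log|\F|\big)^{1/3}-\frac14 .
\]
\end{theorem}

This matches the second term of \eqref{eq:main} up to a factor $O(\iota^{2/3})$. For smaller $N$ the bound \eqref{eq:main} grows as $\sqrt T$, which is unavoidable already for a bandit with two actions.

\begin{theorem}[One trajectory per prompt]\label{thm:single}
Suppose that each episode gives a single trajectory, in an independently drawn environment, and that $T\le2^w/4$. For every algorithm there are $f^*\in\F$ and a distribution on environments of rank at most one, all satisfying Assumption~\ref{as:real} with $f^*$, on which the expected regret is at least $T/16-1/2$.
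\end{theorem}

\begin{remark}[A fixed baseline is not enough]
The algorithms of \cite{qi} draw one of the two trajectories from a fixed baseline policy. Add to our instance an initial action that ends the interaction with zero reward, and let the baseline take it. The baseline's trajectory then carries no information, and Theorem~\ref{thm:single} applies to the other trajectory when $N=T$. The agent must control both.
\end{remark}

\section{Conclusion}

A reward and an advantage function are a sufficient learning target for IDS in RLHF, even when each prompt has its own stochastic dynamics of low rank. The minimax regret is $\sqrt T+(NT)^{1/3}$ in terms of the numbers of episodes and prompts. For new prompts, a second trajectory is the difference between polynomial and exponential sample complexity.

These results are statistical: both algorithms may take time at least linear in $|\F|$. We have not shown that the dependence on $L$, or the rate in Theorem~\ref{thm:lowrank}, is optimal. Our lower bounds concern the class of Definition~\ref{def:rank} as a whole, and its subclasses may admit faster rates.

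\begin{thebibliography}{99}\small

\bibitem{az} A.~Agarwal and T.~Zhang. Non-linear reinforcement learning in large action spaces: Structural conditions and sample-efficiency of posterior sampling. \emph{COLT}, 2022.

\bibitem{baird} L.~Baird. Residual algorithms: Reinforcement learning with function approximation. \emph{ICML}, 1995.

\bibitem{chen} F.~Chen, Z.~Jia, A.~Rakhlin and T.~Xie. Outcome-based online reinforcement learning: Algorithms and fundamental limits. arXiv:2505.20268, 2025.

\bibitem{dong} K.~Dong, J.~Peng, Y.~Wang and Y.~Zhou. $\sqrt n$-regret for learning in Markov decision processes with function approximation and low Bellman rank. \emph{COLT}, 2020.

\bibitem{du} S.~Du, S.~Kakade, J.~Lee, S.~Lovett, G.~Mahajan, W.~Sun and R.~Wang. Bilinear classes: A structural framework for provable generalization in RL. \emph{ICML}, 2021.

\bibitem{efroni} Y.~Efroni, D.~Misra, A.~Krishnamurthy, A.~Agarwal and J.~Langford. Provably filtering exogenous distractors using multistep inverse dynamics. \emph{ICLR}, 2022.

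\bibitem{fostermf} D.~Foster, N.~Golowich, J.~Qian, A.~Rakhlin and A.~Sekhari. Model-free reinforcement learning with the decision-estimation coefficient. \emph{NeurIPS}, 2023.

\bibitem{fosteradv} D.~Foster, A.~Rakhlin, A.~Sekhari and K.~Sridharan. On the complexity of adversarial decision making. \emph{NeurIPS}, 2022.

\bibitem{rebel} Z.~Gao et al. REBEL: Reinforcement learning via regressing relative rewards. \emph{NeurIPS}, 2024.

\bibitem{hao} B.~Hao and T.~Lattimore. Regret bounds for information-directed reinforcement learning. \emph{NeurIPS}, 2022.

\bibitem{jiang} N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford and R.~Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. \emph{ICML}, 2017.

\bibitem{jin} C.~Jin, Q.~Liu and S.~Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. \emph{NeurIPS}, 2021.

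\bibitem{kakade} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.

\bibitem{lg} T.~Lattimore and A.~Gy\"orgy. Mirror descent and the information ratio. \emph{COLT}, 2021.

\bibitem{liusw} H.~Liu, B.~Snyder and C.-Y.~Wei. On the complexity of offline reinforcement learning with $Q^*$-approximation and partial coverage. arXiv:2602.12107, 2026.

\bibitem{liuwz} H.~Liu, C.-Y.~Wei and J.~Zimmert. An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv preprint, 2025.

\bibitem{resets} Z.~Mhammedi, D.~Foster and A.~Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.

\bibitem{murphy} S.~Murphy. Optimal dynamic treatment regimes. \emph{Journal of the Royal Statistical Society B}, 65:331--355, 2003.

\bibitem{ouyang} L.~Ouyang et al. Training language models to follow instructions with human feedback. \emph{NeurIPS}, 2022.

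\bibitem{qi} H.~Qi, H.~Yang, Q.~Zhang and Z.~Yang. Sample-efficient reinforcement learning from human feedback via information-directed sampling. arXiv preprint, 2025.

\bibitem{dpo} R.~Rafailov, A.~Sharma, E.~Mitchell, C.~Manning, S.~Ermon and C.~Finn. Direct preference optimization: Your language model is secretly a reward model. \emph{NeurIPS}, 2023.

\bibitem{russo} D.~Russo and B.~Van Roy. Learning to optimize via information-directed sampling. \emph{NeurIPS}, 2014.

\bibitem{wang} Y.~Wang, Q.~Liu and C.~Jin. Is RLHF more difficult than standard RL? A theoretical perspective. \emph{NeurIPS}, 2023.

\bibitem{wusun} R.~Wu and W.~Sun. Making RL with preference-based feedback efficient via randomization. arXiv:2310.14554, 2023.

\bibitem{xie} T.~Xie, D.~Foster, Y.~Bai, N.~Jiang and S.~Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.

\bibitem{xpo} T.~Xie, D.~Foster, A.~Krishnamurthy, C.~Rosset, A.~Awadallah and A.~Rakhlin. Exploratory preference optimization: Harnessing implicit $Q^*$-approximation for sample-efficient RLHF. arXiv:2405.21046, 2024.

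\bibitem{xiong} W.~Xiong et al. Building math agents with multi-turn iterative preference learning. arXiv:2409.02392, 2024.

\bibitem{xu} Y.~Xu and A.~Zeevi. Bayesian design principles for frequentist sequential learning. \emph{ICML}, 2023.

\bibitem{zhang} T.~Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. \emph{SIAM Journal on Mathematics of Data Science}, 4:834--857, 2022.

\end{thebibliography}

\appendix

\section{Proofs of Theorems and Proposition}

\subsection{Proof of Theorem~\ref{thm:ids}}\label{app:ids}

Fix a batch of size $n$ and condition on the history $\mathcal D$. Let $q$ be the posterior law of $f^*$. Consider the random schedule that Algorithm~\ref{alg:app} would draw from $q$, and let $U$ collect all randomness used to draw it. Then $U$ is independent of $(f^*,M)$.

The distribution $q'(f)\propto q(f)e^{-\ell(f)}$ is a function of $(U,O)$. The divergence of the true posterior from $q'$ is nonnegative, so
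\[
\I_{\mathcal D}(f^*;O\mid U)\ge\E\log\frac{q'(f^*)}{q(f^*)}=-\E\log\E_{f\sim q}e^{\ell(f^*)-\ell(f)}.
\]
Apply Proposition~\ref{prop:key} for each value of $(f^*,M)$. On average over $U$, the expected regret of the batch minus $(4/\eta)\,\I_{\mathcal D}^{\mathbf g}(f^*;O)$ is at most $\err(n)/\eta$. Algorithm~\ref{alg:ids} minimizes this difference over schedules, so its choice obeys the same bound.

By the chain rule, the expected information terms of all batches sum to at most the entropy of $f^*$, which is at most $\log|\F|$. Thus $BR_T$ satisfies \eqref{eq:sum}, and the rest of the proof of Theorem~\ref{thm:app} applies. \qed

\subsection{Proof of Proposition~\ref{prop:key}}\label{app:key}

Let $G_j=\E\log\E_{f\sim q}e^{\ell_j(f^*)-\ell_j(f)}$. By H\"older's inequality, the left-hand side of the proposition is at most $G_1+G_2+G_3+G_4$.

In the following definitions, $g_0,g_1\sim q$ are independent and $\tau_0,\tau_1$ are trajectories of their policies. For $f\in\F$, let $e_f=r^f-r^{f^*}$ and
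\begin{gather*}
\Delta_f=\E[\Gamma_f(\tau_1,g_1)],\qquad R_f=\E\big[(e_f(\tau_1)-e_f(\tau_0))^2\big],\\
\mu_f=\E\big[Y_f(\tau_1,g_1)-Y_f(\tau_0,g_0)\mid g_0,g_1\big],\qquad \zeta_f=\sqrt n\,\mu_f/L .
\end{gather*}
By \eqref{eq:id}, $\Delta_{f^*}=\Delta$ and $\mu_{f^*}=0$. Also $\zeta_f^2\le n$. With $b$ ranging over the powers of two in $[1,n]$, of which there are at most $\iota$, define
\[
a_f=\E\min\Big\{1,\frac{\zeta_f^2}\iota\Big\},\quad
u_f=\sum_b\min\Big\{1,\frac nb\,\PP\Big(\zeta_f^2\ge\frac{4\iota n}b\Big)\Big\},\quad
c_f=\min\Big\{1,\frac{nR_f}{\kappa^2}\Big\}.
\]
Let $\bar\Delta,a,u,c$ be the averages of $\Delta_f,a_f,u_f,c_f$ over $f\sim q$. Put $\delta=2e^{-\iota/2}=1/(2T)$. If one pair of policies is used throughout a set $I$ of episodes, then conditionally on that pair Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\PP\big(|Z_I(f)-\E Z_I(f)|\ge\sqrt\iota\big)\le\delta .
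\end{equation}

\textbf{Step 1} (Optimism). We have $-\ell_1(f)\in[0,1]$, and $\log\E e^x\le2\E x$ for a random variable $x\in[0,1]$. Every policy in the schedule has marginal law $q$. Hence
\begin{equation}\label{eq:G1}
G_1\le-\eta n\Delta+2\eta n\bar\Delta .
\end{equation}

\textbf{Step 2} (Preferences). The Hellinger affinity of two Bernoulli laws with means $x,y$ is at most $1-(x-y)^2/2$. Given the trajectories, it follows that
\[
\E\,e^{\ell_2(f^*)-\ell_2(f)}\le\prod_{t\le n}\Big(1-\frac{(e_f(\tau_1^t)-e_f(\tau_0^t))^2}{2\kappa^2}\Big)\le1 .
\]
With probability at least $1/(2\iota)$ the design is a scan with $b=1$. The episodes are then independent, and the product has mean at most $e^{-nR_f/(2\kappa^2)}\le1-c_f/4$. Using $\log x\le x-1$, we get
\begin{equation}\label{eq:G2}
G_2\le-\frac c{8\iota}.
\end{equation}

\textbf{Step 3} (Scan). By \eqref{eq:hoeff} and $\mu_{f^*}=0$, we have $\E\ell_3(f^*)\le n\delta$.

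Fix $f$ and $b$, and let $p_b=\PP(\zeta_f^2\ge4\iota n/b)$. In a full block, $Z_I(f)$ has conditional mean $\zeta_f\sqrt{b/n}$. By \eqref{eq:hoeff}, the block has $|Z_I(f)|>\sqrt\iota$ with probability at least $p_b/2$. There are at least $n/(2b)$ full blocks, and they are independent. So at least one of them does so with probability at least
\[
1-e^{-np_b/(4b)}\ge\tfrac18\min\{1,np_b/b\}.
\]
Averaging over the design gives $\E\ell_3(f)\ge u_f/(16\iota)$. Since $e^{-x}\le1-x/2$ for $x\in\{0,1\}$,
\begin{equation}\label{eq:G3}
G_3\le n\delta-\frac u{32\iota}.
\end{equation}

\textbf{Step 4} (Contrast). Condition on the contrast design, and let $\Phi_f=\varsigma\psi(Z(f))$.

We first bound its mean. Given the two policies, let $v$ be the variance of $Z(f)$. It is the sum of the variances of $Y_f/L$ under the two policies, so $v\le1$. In particular, \emph{the average of $v$ is the same for $\varsigma=1$ and $\varsigma=-1$}. The conditional mean $\zeta$ of $Z(f)$ is $\zeta_f$ if $\varsigma=1$, and zero if $\varsigma=-1$. Given the two policies, we claim that
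\begin{equation}\label{eq:clip}
\frac{v+\min\{\zeta^2,\iota\}}{16\iota}-n\delta\ \le\ \E\,\psi(Z(f))\ \le\ \frac{v+\zeta^2}{16\iota}.
\end{equation}
The upper bound is immediate. If $|\zeta|\le3\sqrt\iota$, the truncation in $\psi$ is active with probability at most $\delta$, and $Z(f)^2\le n$; this gives the lower bound. If $|\zeta|>3\sqrt\iota$, then $\psi(Z(f))\ge1/4$ with probability at least $1-\delta$, while the fraction on the left is at most $1/8$.

Now average \eqref{eq:clip} with the sign $\varsigma$. The variances cancel, leaving
\begin{equation}\label{eq:mean}
\E\Phi_f\ge\frac{a_f}{32}-n\delta,\qquad \E\Phi_{f^*}\le n\delta .
\end{equation}

Next we show that $\Phi_f$ varies little with $f$. Write
\[
Y_f=Y^\circ+\Gamma_f+e_f,\qquad Y^\circ(\tau,g)=r^{f^*}(\tau)-S_g(\tau,g),
\]
where $Y^\circ$ does not depend on $f$. Let $Z^\circ$ be the normalized residual formed from $Y^\circ$, minus its conditional mean given the two policies. Put $\Phi^\circ=\varsigma\psi(Z^\circ)$.

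Given the two policies, $Z(f)-Z^\circ$ has mean $\zeta$. Its variance is the sum, over the two policies, of $\Var(\Gamma_f+e_f)/L^2$. Because $0\le\Gamma_f\le L$, we have $\Var(\Gamma_f)\le L\,\E\Gamma_f$. The two variances of $e_f$ sum on average to at most $R_f$. So the variance of $Z(f)-Z^\circ$ is on average at most $(4L\Delta_f+2R_f)/L^2$. The function $\psi$ takes values in $[0,1]$ and is $1/(2\sqrt\iota)$-Lipschitz. By concavity of $x\mapsto\min\{1,x\}$,
\begin{equation}\label{eq:var}
\E(\Phi_f-\Phi^\circ)^2\le\E\min\Big\{1,\frac{(Z(f)-Z^\circ)^2}{4\iota}\Big\}\le\frac{a_f}2+\frac{\Delta_f}{\iota L}+\frac{R_f}{2\iota L^2}.
\end{equation}

The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$, applied to $x=\theta(\Phi_f-\Phi^\circ)$, gives
\[
\log\E_{f\sim q}e^{-\theta\Phi_f}\le-\theta\,\E_{f\sim q}\Phi_f+\theta^2\,\E_{f\sim q}(\Phi_f-\Phi^\circ)^2 .
\]
We insert \eqref{eq:mean} and \eqref{eq:var}, and multiply by the probability $1/2$ of the design. Note that $R_f\le4\kappa^2c_f$, since $R_f\le4$. The choice of $\theta$ ensures that $\theta\le1/32$, that $\theta^2\le\eta nL$, and that $\theta^2\kappa^2/L^2\le\theta^2/\omega\le1/32$. Hence
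\begin{equation}\label{eq:G4}
G_4\le n\delta-\frac{\theta a}{128}+\eta n\bar\Delta+\frac c{32\iota}.
\end{equation}

\textbf{Step 5} (Decoupling). By \eqref{eq:id},
\begin{equation}\label{eq:diag}
\bar\Delta=\E_{f,g\sim q}\big[z_M(g,f)-z_M(f,f)\big].
\end{equation}
Let $v_f=\Var_{g\sim q}\,z_M(g,f)$. The difference $z_M(g_1,f)-z_M(g_0,f)$ equals $\mu_f$ minus the conditional mean of $e_f(\tau_1)-e_f(\tau_0)$. Therefore $v_f\le\E\mu_f^2+R_f$.

For every number $\zeta$ with $\zeta^2\le n$,
\[
\frac{\zeta^2}{8\iota}\le\min\Big\{1,\frac{\zeta^2}\iota\Big\}+\sum_b\frac nb\,\one\Big\{\zeta^2\ge\frac{4\iota n}b\Big\}.
\]
Indeed, if $\zeta^2\le8\iota$ the first term suffices. Otherwise the indicator is one for the largest $b$ and zero for $b=1$, and the smallest $b$ for which it is one satisfies $\zeta^2<8\iota n/b$.

Take $x=8\iota\bar L^2/n$, so that $\E\mu_f^2/x=\omega\,\E\zeta_f^2/(8\iota)$ and $R_f/x\le nR_f/\kappa^2$. By subadditivity of $\min\{1,\cdot\}$,
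\[
\Psi:=\E_{f\sim q}\min\{1,v_f/x\}\le\omega a+u+c .
\]
The surrogates with $v_f>x$ have $q$-mass at most $\Psi$, and so contribute at most $L\Psi$ to \eqref{eq:diag}. For the others, apply Lemma~\ref{lem:dec} to the maps $X-\E_qX$ and $f\mapsto W(f)\one\{v_f\le x\}$. This gives
\begin{equation}\label{eq:dec}
\bar\Delta\le L\Psi+\sqrt{dx\Psi}.
\end{equation}

\textbf{Step 6} (Combination). Let $\lambda=\theta/(128\omega)$, and note that $\lambda\le1/(32\iota)$. Adding \eqref{eq:G1}, \eqref{eq:G2}, \eqref{eq:G3} and \eqref{eq:G4} gives
\[
\sum_jG_j\le-\eta n\Delta+\frac nT+3\eta n\bar\Delta-\lambda\Psi .
\]
For either of the two possible values of $\theta$, the hypothesis $\eta nL\le2^{-20}/\iota$ implies $3\eta nL\le\lambda/2$. By \eqref{eq:dec},
\[
3\eta n\bar\Delta-\lambda\Psi\le3\eta n\sqrt{dx\Psi}-\frac\lambda2\Psi\le\frac{9\eta^2n^2dx}{2\lambda}=\frac{4608\,d\iota L^2\eta^2n}\theta .
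\]
Finally, $1/\theta\le(\eta nL)^{-1/2}+32\iota/\omega$, which yields the stated error term. \qed

\subsection{Proof of Theorem~\ref{thm:lowrank}}\label{app:lowrank}

\textbf{The algorithm.} In each episode, draw $g,g'\sim q$ and a uniform step $h$, all independently. With probability $1/2$, \emph{exploit}: both trajectories follow $\pi^g$. Otherwise \emph{explore}: both follow $\pi^{g'}$ before step $h$, take a uniform action at step $h$, and follow $\pi^g$ afterwards. Define
\[
\tilde Y_f(\tau)=r^f(\tau)-\sum_{k}A^f_k(s_k,a_k),\qquad w_f(\tau)=|\A|\big(\pi^g_h(a_h|s_h)-\pi^f_h(a_h|s_h)\big),
\]
\[
\Phi_f=-\tfrac12\,w_f(\tau_0)\,w_f(\tau_1)\big(\tilde Y_f(\tau_1)-\tilde Y_f(\tau_0)\big)^2 .
\]
Update $q$ as in Algorithm~\ref{alg:app}, with $\ell=\frac13(\ell_1+\ell_2+\ell_3)$ and
\[
\ell_1(f)=-\eta\,\one\{\text{exploit}\}\,\Gamma_f(\tau_1,g),\quad \ell_2(f)=-\tfrac12\log p_f(o),\quad \ell_3(f)=\theta\,\one\{\text{explore}\}\,\Phi_f .
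\]
In this proof the parameters are
\[
\theta=\min\Big\{\frac{p\epsilon^2}{1476\,d|\A|^2H^6},\ \frac1{4|\A|\kappa^2}\Big\},\qquad \eta=\frac{p\theta\epsilon}{6dH^2}.
\]
The output is $\pi^g$ for the surrogate $g$ of a uniformly random episode.

\textbf{Step 1} (Decoupling). Define $\Delta$, $\bar\Delta$ and $G_j$ as in Appendix~\ref{app:key}, now averaged over the environments as well. Let $Q_h^{f,g}$ be the action-value function of $\pi^g$ in $M$ for the rewards $r_k-A_k^f$. Put
\[
D_h^{f,g}(s)=\sum_a\big(\pi_h^g(a|s)-\pi_h^f(a|s)\big)Q_h^{f,g}(s,a).
\]
The performance difference lemma gives $z_M(g,f)-z_M(f,f)=\sum_h\E_M^{\pi^f}D_h^{f,g}(s_h)$.

For fixed $M,g,h$, the laws of $s_h$ lie in a space of dimension at most $d$. Hence the matrix $(g',f)\mapsto D:=\E_M^{\pi^{g'}}D_h^{f,g}(s_h)$ has rank at most $d$. By \eqref{eq:diag}, Lemma~\ref{lem:dec} and Jensen's inequality,
\[
\bar\Delta^2\le dH^2\,\E D^2,
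\]
where the expectation is over independent $M,h,f,g,g'$.

\textbf{Step 2} (The statistic). In an exploring trajectory, $w_f$ has mean zero given the past up to $s_h$. Also $|w_f|\le|\A|$ and $\E w_f^2\le2|\A|$. Given $M,h,g,g'$, it follows that
\[
\mu_M:=\E[w_f\tilde Y_f]=D+\E[w_fe_f],\qquad (\E[w_fe_f])^2\le2|\A|\Var(e_f).
\]
For $f=f^*$ we have $Q_h^{f,g}(s,a)=V_h^*(s)$, and so $\mu_M=0$.

Let $\Xi=\E\mu_M^2$. Let $R$ be the mean of $(e_f(\tau_1)-e_f(\tau_0))^2$ for two exploring trajectories in the same environment. Both include the average over $f\sim q$. Then $\E D^2\le2\Xi+4|\A|R$.

Since $w_f$ has mean zero, expanding the square shows that $\Phi_f$ has conditional mean $\mu_M\mu_{M'}$ when the two environments are $M$ and $M'$. For independent environments, this averages to a square, which is nonnegative. So $\E\,\E_{f\sim q}\Phi_f\ge p\,\Xi$ and $\E\Phi_{f^*}=0$. Two values of $\tilde Y_f$ differ by at most $3H$, so $\E\Phi_f^2\le81|\A|^2H^4$ and $\theta|\Phi_f|\le1$.

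\textbf{Step 3} (Combination). The elementary inequalities used in Appendix~\ref{app:key} now give
\[
G_1\le-\frac\eta2\Delta+\eta\bar\Delta,\qquad G_2\le-\frac{pR}{4\kappa^2},\qquad G_3\le-\frac{p\theta}2\Xi+41\theta^2|\A|^2H^4 .
\]
Since $\theta\le1/(4|\A|\kappa^2)$, the negative terms in $G_2$ and $G_3$ sum to at most $-p\theta\bar\Delta^2/(4dH^2)$. Maximizing over $\bar\Delta$ gives
\[
G_1+G_2+G_3\le-\frac\eta2\Delta+\frac{\eta^2dH^2}{p\theta}+41\theta^2|\A|^2H^4 .
\]
Telescoping $\log q(f^*)$ over $T$ episodes bounds the expected suboptimality of the output by
\[
\frac{6\log|\F|}{\eta T}+\frac{2\eta dH^2}{p\theta}+\frac{82\,\theta^2|\A|^2H^4}\eta .
\]
The last two terms are each at most $\epsilon/3$. So is the first, once $T\ge108\,dH^2\log|\F|/(p\theta\epsilon^2)$. \qed

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:single}}\label{app:lower}

\textbf{Step 1} (Construction). Index the surrogates by words $i\in\{0,1\}^w$, and let each state record everything observed so far in the trajectory.
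\begin{itemize}
\item The first $w$ actions spell a word $j$. The environment then reveals a bit $y$ and one bit $b_i$ for every word $i$.
\item The next $w$ actions spell a word $j'$. The environment then reveals a bit $x$.
\item The last step pays $(x+y)/2$.
\end{itemize}
Surrogate $i$ has this reward, and its policy spells $i$ twice. Its advantage is $-1/2$ when $b_i=1$ and the action is the first deviation of the second word from $i$. It is zero otherwise. Thus $L=3/2$.

An environment is specified by hidden vectors $\mathbf v_i$, one for each word. They are drawn independently and uniformly from the $2d$ signed coordinate vectors of $\mathbb R^d$. Put $\rho_{ij}=\langle\mathbf v_i,\mathbf v_j\rangle$, and fix $\epsilon\le1/4$. In the \emph{null model}, $x=0$, and given $j$ the remaining bits are independent with
\[
\PP(y=1)=\tfrac12,\qquad \PP(b_i=1)=\epsilon(1-\rho_{ij}).
\]
The \emph{planted model} $i$ differs in two ways. First, $x=b_i\one\{j'=i\}$. Second, the pair $(y,b_i)$, still independent of the other bits, has the law
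\begin{equation}\label{eq:law}
\PP(y,b_i=1)=\frac{\epsilon(1-\rho_{ij})}2,\qquad
\PP(y,b_i=0)=\frac{1-\epsilon(1-\rho_{ij})}2+\epsilon\rho_{ij}(2y-1).
\end{equation}

In this model $\E y=\frac12+\epsilon\rho_{ij}$. The optimal value after spelling $j$ is therefore $\frac12\E[y+b_i]=\frac14+\frac\epsilon2$, whatever $j$ is. So the optimal advantage is that of surrogate $i$, and Assumption~\ref{as:real} holds with $f^*=i$.

Since $\rho_{jj}=1$, the policy $\pi^j$ always sees $b_j=0$, and hence $x=0$. For all $j$ and $i'$, including $i'=j$,
\[
z_M(j,i')=\tfrac12\E y+\tfrac12\E b_{i'}=\tfrac14+\tfrac\epsilon2+\tfrac\epsilon2\langle\mathbf v_j,\mathbf v_i-\mathbf v_{i'}\rangle .
\]
So the rank is at most $d$. The regret of a trajectory is the expectation of $\frac12b_i\one\{j'\ne i\}$.

We let the agent generate its trajectories one after another, with full adaptivity. For a given $i$, we \emph{stop} the transcript as soon as the word $i$ is completed in either position. Let $E_i$ be the event that this happens. Write $\PP_0$ and $\PP_i$ for the null and planted laws.

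\textbf{Step 2} (Proof of Theorem~\ref{thm:single}). Take $d=1$ and $\epsilon=1/4$. For $j\ne i$, the law \eqref{eq:law} is affine in $\rho_{ij}$, which has mean zero given all vectors other than $\mathbf v_i$. With one trajectory per environment, the stopped transcript thus has the same law under $\PP_0$ and $\PP_i$.

At most $2T$ words are spelled, so some $i$ has $\PP_i(E_i)=\PP_0(E_i)\le2T/2^w\le1/2$. In each episode, with probability at least $1/2$ the bits are revealed before stopping, and then $b_i=1$ with probability $\epsilon$. At most one such episode has $j'=i$. The expected regret is therefore at least $\frac12(\epsilon T/2-1)=T/16-1/2$. \qed

\textbf{Step 3} (Information from one environment). For Theorem~\ref{thm:lower}, each environment supplies $k=2T/N$ trajectories. Set
\[
\epsilon=\Big(\frac{Nd^2\log|\F|}{9600\,T^2}\Big)^{1/3}.
\]
The hypothesis on $N$ gives $k\epsilon\le1/128$.

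Fix $i$ and one run. Condition on the earlier runs and on all vectors of this run except $\mathbf v=\mathbf v_i$. Revealing these vectors can only increase the divergence between the two models. The bits $b_{i'}$ with $i'\ne i$ may then be regarded as the agent's own randomness.

For the $l$th trajectory, let $j_l$ be its first word and $(y_l,b_l)$ its pair $(y,b_i)$. Let $\rho_l(\mathbf v)=\langle\mathbf v,\mathbf v_{j_l}\rangle$. After stopping, we extend both processes by setting $\rho_l=0$. Let $\nu$ be the law under which each $y_l$ is a fresh fair bit and each $b_l$ a fresh Bernoulli$(\epsilon)$ bit. Given $\mathbf v$, the null and planted densities with respect to $\nu$ are
\[
\Lambda_l^0(\mathbf v)=\prod_{s\le l}(1+\rho_s\gamma_s),\qquad
\Lambda_l^1(\mathbf v)=\prod_{s\le l}\big(1+\rho_s(\gamma_s+\alpha_s)\big),
\]
where
\[
\gamma_s=\frac{\epsilon-b_s}{1-\epsilon},\qquad \alpha_s=\frac{2\epsilon(2y_s-1)(1-b_s)}{1-\epsilon}.
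\]
Under $\nu$, the variables $\gamma_s,\alpha_s$ are centered, uncorrelated and independent of the past. They satisfy $\E(\gamma_s+\alpha_s)^2\le2\epsilon$ and $\E\alpha_s^2\le5\epsilon^2$. Define
\[
m_l=\sum_{\mathbf v}\E_\nu(\Lambda_l^1-1)^2,\qquad m_l'=\sum_{\mathbf v}\E_\nu(\Lambda_l^1-\Lambda_l^0)^2 .
\]
At most two values of $\mathbf v$ have $\rho_l\ne0$, so $\sum_{\mathbf v}\E_\nu(\rho_l\Lambda^1_{l-1})^2\le4+2m_{l-1}$. It follows that
\[
m_l\le m_{l-1}+2\epsilon(4+2m_{l-1}),\qquad m_l'\le(1+2\epsilon)m'_{l-1}+5\epsilon^2(4+2m_{l-1}).
\]
Since $m_0=m_0'=0$, for all $l\le k$ we get
\begin{equation}\label{eq:mm}
m_l\le10k\epsilon\le\tfrac18,\qquad m_l'\le25k\epsilon^2 .
\end{equation}
For every function $F$ of $\mathbf v$, we have $\E_{\mathbf v}\rho_l=0$ and
\begin{equation}\label{eq:two}
\big(\E_{\mathbf v}[\rho_lF]\big)^2\le\frac1{2d^2}\sum_{\mathbf v}F(\mathbf v)^2 .
\end{equation}

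Let $p^0=\E_{\mathbf v}\Lambda_k^0$ and $p^1=\E_{\mathbf v}\Lambda_k^1$ be the densities of the observations. Their difference is the sum of the orthogonal increments
\[
\gamma_l\,\E_{\mathbf v}\big[\rho_l(\Lambda^1_{l-1}-\Lambda^0_{l-1})\big]+\alpha_l\,\E_{\mathbf v}\big[\rho_l(\Lambda^1_{l-1}-1)\big].
\]
By \eqref{eq:mm} and \eqref{eq:two}, $\E_\nu(p^1-p^0)^2\le50k^2\epsilon^3/d^2$.

We now bound the $\chi^2$-divergence $\E_\nu[(p^1-p^0)^2/p^0]$. Let $G$ be the event $\sum_lb_l<d/2$. On $G$, for at least half of the values of $\mathbf v$, no index $l$ has both $b_l=1$ and $\rho_l\ne0$. For those values, $\Lambda^0_k\ge(1-2\epsilon)^k\ge1/2$. So $p^0\ge1/4$ on $G$, and $G$ contributes at most $200k^2\epsilon^3/d^2$.

By Cauchy--Schwarz in $\mathbf v$, the complement contributes at most $\E_0[\one_{G^c}(\Lambda_k^1/\Lambda_k^0-1)^2]$. Under the null, generate the $b_l$ from independent uniform variables. Then $b_l\le\bar b_l$, where the $\bar b_l$ are independent Bernoulli$(2\epsilon)$ bits. Given these uniform variables and $\mathbf v$, the ratio $\Lambda_l^1/\Lambda_l^0$ is a martingale whose factors lie in $[1-3\epsilon,1+3\epsilon]$. Its final variance is at most $(1+9\epsilon^2)^k-1\le10k\epsilon^2$. Also,
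\[
\PP\Big(\sum_l\bar b_l\ge\frac d2\Big)\le\frac{4(2k\epsilon+4k^2\epsilon^2)}{d^2}\le\frac{9k\epsilon}{d^2}.
\]
So the complement contributes at most $90k^2\epsilon^3/d^2$.

The KL divergence is at most the $\chi^2$-divergence. By the chain rule over the $N$ runs, the stopped transcripts satisfy
\[
\kl(\PP_i\|\PP_0)\le\frac{300Nk^2\epsilon^3}{d^2}=\frac18\log|\F| .
\]

\textbf{Step 4} (Proof of Theorem~\ref{thm:lower}). At most $4T$ words are spelled, so some $i$ has $\PP_0(E_i)\le4T/|\F|\le|\F|^{-1/2}$. The hypotheses imply $|\F|\ge256$. By data processing,
\[
\PP_i(E_i)\le\frac{\kl(\PP_i\|\PP_0)+\log2}{\frac12\log|\F|}\le\frac12 .
\]

Consider any of the $2T$ trajectories, say the $l$th of its run. With the conditioning of Step 3, the planted mean of $\rho_l$ is $\E_\nu\E_{\mathbf v}[\rho_l(\Lambda^1_{l-1}-1)]$. By \eqref{eq:mm} and \eqref{eq:two}, this is at most $1/4$. Hence the probability that the trajectory reveals $b_i=1$ before stopping is at least $\epsilon(\frac12-\frac14)$. At most one such trajectory has $j'=i$. As $R_T$ gives each trajectory weight $1/2$,
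\[
\E[R_T]\ge\frac14\Big(\frac{2T\epsilon}4-1\Big)\ge\frac1{171}\big(d^2NT\log|\F|\big)^{1/3}-\frac14 .
\]
This completes the proof. \qed

\section{Technical Lemma}

The following inequality is standard in the analysis of information ratios \cite{russo,zhang}.

\begin{lemma}\label{lem:dec}
Let $X,W:\F\to\mathbb R^d$, and let $f,g\sim q$ be independent. Then
\[
\big|\E\langle X(f),W(f)\rangle\big|\le\sqrt{d\,\E\langle X(g),W(f)\rangle^2}.
\]
\end{lemma}

\begin{proof}
Let $\Sigma=\E[X(g)X(g)^\top]$, with pseudoinverse $\Sigma^+$. Almost surely $X(f)$ lies in the range of $\Sigma$. By Cauchy--Schwarz, the square of the left-hand side is at most
\[
\E[X(f)^\top\Sigma^+X(f)]\cdot\E[W(f)^\top\Sigma W(f)].
\]
The first factor is the rank of $\Sigma$, and the second is $\E\langle X(g),W(f)\rangle^2$.
\end{proof}

\end{document}
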